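# A Short Convergence Proof for Online Performative Gradient Descent in Decision-Dependent Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu, Fang and Yang proved that Online Performative Gradient Descent (`OPGD`) finds the Nash equilibrium of a strongly monotone decision-dependent game with mean squared error $\mathcal O(t^{-(\beta-\alpha)/(\beta-\alpha+2)})$. Here $\beta$ and $\alpha$ are the source and embedding exponents of a kernel model for the data. We give a short, self-contained proof of this theorem, including the case where the model lies outside the RKHS. We compare the kernel estimator with its own expectation. Its bias is then bounded by one scalar induction, and its variance and the distance to the equilibrium by one telescoping sum each. The proof also removes two hypotheses of the original theorem. The same tools give the rates for linear models and for bandit feedback.

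## 1 Introduction

When several decision makers serve a population that reacts to their choices, the data each of them sees depends on the actions of all. Narang et al. (2022) formalized this situation as a decision-dependent game. Gradient play in such a game requires the derivative of the population's response, which must be learned. The `OPGD` algorithm of Zhu, Fang and Yang (2023), hereafter ZFY, learns the response by online regression and inserts the derivative of the estimate into a projected gradient step.

The main theorem of ZFY, their Theorem 4.19, gives the convergence rate for kernel models. Its difficulty lies in bounding the regression error in a *power norm*, in which the random update operator need not be a contraction. ZFY compare the estimator with a semi-stochastic iteration, and compare that iteration with the ridge regularization path. They expand the first difference into a hierarchy of noise processes, which is summable when the step-size constant is small.

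We show that none of these auxiliary sequences is needed.

### 1.1 Major Contributions

We prove the main theorem of ZFY for the same algorithm and step sizes, over its whole parameter range (Theorem 4.8). The table lists what replaces each part of their argument. Numbers attributed to ZFY refer to the full-length version of their paper, which includes bandit feedback.

| Proof of ZFY | This paper |
|---|---|
| Approximation, initial and drift errors along the regularization path (Lemmas E.4, E.5, E.7, E.9) | The scalar induction (B.4) |
| Semi-stochastic iteration and noise hierarchy (Lemmas E.8, E.11, E.12, F.2) | The variance inequality (B.6) |
| An imported theorem on biased gradient play (Lemma B.2) | Nonexpansiveness of the projection |

The complete proof consists of Appendices A.1, B and C. It does not use the upper bound that ZFY place on the step-size constant $a$, or their Lipschitz assumption on the gradient of the game. It also relaxes $\beta\le2$ to $\beta\le\alpha+2$.

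We then derive the companion rates for linear models and bandit feedback. The printed statements of those two results need corrections, which we give in Sections 4.1 and 4.3.

### 1.2 Related Work

**Performative prediction and games.** Performative prediction is due to Perdomo et al. (2020). The game model is that of Narang et al. (2022), and the algorithm and rates studied here are those of ZFY. Our treatment of the projected step is the standard one (Nemirovski et al., 2009), with a bias term as in Narang et al. (2022).

**Learning with kernels.** The step-size schedule and the analysis along the regularization path go back to Tarrès and Yao (2014). Yang and Shi (2025) study the same iteration for vector-valued targets in the RKHS. Fischer and Steinwart (2020) prove power-norm rates for batch ridge regression. The closest elementary analysis is that of Griebel and Oswald (2023), who treat, in our notation, the RKHS norm $\gamma=1$ with $0<\beta-\gamma\le1$. Their theorem does not cover weaker norms, targets outside the RKHS, or $\beta-\gamma>1$. All three occur in the theorem of ZFY.

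**Bias and variance of stochastic gradient methods.** Centering an iterate at its mean is a familiar device; see Jin and Lu (2019), Lu and Mathé (2022) and Kahalé (2026). Berthier et al. (2020) use one-step recursions in power norms for noiseless, unregularized regression. Passing from bounds on a spectral residual to a bound on the bias is classical (Engl et al., 1996). ZFY themselves use the fact that the mean update contracts power norms. Our contribution is the induction (B.4), together with the observation that it and these standard tools suffice for the whole theorem.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $\bar t=t+t_0$, where $t_0$ is a parameter of the algorithm. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a linear map, and $\|\cdot\|_F$ is the Frobenius norm. The gradient and Jacobian with respect to $x_i$ are $\nabla_i$ and $\partial_i$. Constants in $\mathcal O(\cdot)$ may depend on the problem and on $a,t_0$, but not on $t$.

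## 2 Preliminaries and Problem Formulation

Agent $i\in[n]$ chooses $x_i$ in a nonempty compact convex set $\mathcal X_i\subset\mathbb R^{d_i}$. At the joint action $x\in\mathcal X=\prod_i\mathcal X_i$, its cost is
$$\mathcal L_i(x)=\mathbb E_{z_i\sim\mathcal D_i(x)}\,\ell_i(x,z_i).$$
As in ZFY, the game is convex and $C^1$-smooth. That is, $\mathcal L_i$ is convex in $x_i$ and $H=(\nabla_i\mathcal L_i)_{i\in[n]}$ is continuous. A Nash equilibrium is a point $x^*$ at which no agent can lower its cost unilaterally. Equivalently,
$$\langle H(x^*),x-x^*\rangle\ge0\qquad\text{for all }x\in\mathcal X.\tag{2.1}$$

**Assumption 2.1** (Parametric model). A sample from $\mathcal D_i(x)$ has the form $z_i=f_i(x)+\epsilon_i\in\mathbb R^p$. The function $f_i$ is unknown and differentiable. The noise is independent of $x$, with $\mathbb E\epsilon_i=0$ and $\mathbb E\|\epsilon_i\|^2\le\sigma^2$.

This assumption holds throughout. As in ZFY, the losses are differentiable and may be differentiated under the expectation, so that
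$$\nabla_i\mathcal L_i(x)=\mathbb E_{z_i\sim\mathcal D_i(x)}\big[\nabla_i\ell_i(x,z_i)+\partial_if_i(x)^\top\nabla_{z_i}\ell_i(x,z_i)\big].\tag{2.2}$$

## 3 The `OPGD` Algorithm

Fix a sampling distribution $\rho$ on $\mathcal X$ and a starting point $x^1\in\mathcal X$. In round $t\ge1$, each agent takes two steps, using fresh randomness for every draw.

### 3.1 Learning with a First-Order Oracle

**(i) Estimation.** Draw $u_i^t\sim\rho$ and $y_i^t\sim\mathcal D_i(u_i^t)$. For a linear model, start from a fixed matrix $A_i^0$ and set $f_i^t(x)=A_i^tx$, where
$$A_i^t=A_i^{t-1}+\nu_t\,(y_i^t-A_i^{t-1}u_i^t)(u_i^t)^\top.\tag{3.1}$$
For a kernel $K$ with feature map $\phi_u=K(\cdot,u)$, start from $f_i^0=0$ and set
$$f_i^t=(1-\nu_t\lambda_t)f_i^{t-1}+\nu_t\,\big(y_i^t-f_i^{t-1}(u_i^t)\big)\phi_{u_i^t}.\tag{3.2}$$

**(ii) Projected gradient step.** Draw $z_i^t\sim\mathcal D_i(x^t)$ and set $x_i^{t+1}=\mathrm{proj}_{\mathcal X_i}(x_i^t-\eta_th_i^t)$, where
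$$h_i^t=\nabla_i\ell_i(x^t,z_i^t)+\partial_if_i^t(x^t)^\top\nabla_{z_i}\ell_i(x^t,z_i^t).\tag{3.3}$$

We write $h^t=(h_i^t)_{i\in[n]}$. The expectation $\mathbb E_t$ is conditional on everything drawn before step (ii) of round $t$.

### 3.2 Learning with Bandit Feedback

When only values of $\ell_i$ are observed, the agent runs a second copy of (3.2), with a kernel $K'$ on $\mathcal X\times\mathbb R^p$ and parameters $\nu_t',\lambda_t'$. Its inputs are $v_i^t=(u_i^t,y_i^t)$ and its labels are $\ell_i(v_i^t)$. The resulting estimate $\ell_i^t$ replaces $\ell_i$ in (3.3).

## 4 Theoretical Results

We keep Assumptions 4.1, 4.3 and 4.4 of ZFY, restated below.

**Assumption 4.1** (Strong monotonicity). For some $\tau>0$ and all $x,x'\in\mathcal X$,
$$\langle H(x)-H(x'),x-x'\rangle\ge\tau\|x-x'\|^2.$$

Such a game has exactly one Nash equilibrium $x^*$ (Rosen, 1965).

**Assumption 4.2** (Moments of the loss gradients). There are $\delta,\zeta>0$ such that, for all $x\in\mathcal X$ and $z_i\sim\mathcal D_i(x)$,
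$$\mathbb E\Big(\sum_i\|\nabla_{z_i}\ell_i(x,z_i)\|^2\Big)^{1/2}\le\delta,\qquad \max_i\,\mathbb E\big\|\nabla_{i,z_i}\ell_i(x,z_i)-\mathbb E\nabla_{i,z_i}\ell_i(x,z_i)\big\|^2\le\zeta^2.$$
Here $\nabla_{i,z_i}$ is the gradient in $(x_i,z_i)$.

We track the two errors
$$D_t=\mathbb E\|x^t-x^*\|^2,\qquad \Delta_t=\max_i\|\partial_i(f_i^t-f_i)(x^t)\|,$$
and use the constants
$$B=\max_{x\in\mathcal X}\|H(x)\|,\qquad \Lambda=\max_i\sup_{x\in\mathcal X}\|\partial_if_i(x)\|,\qquad G=2B^2+2\delta^2+2n\zeta^2(1+\Lambda^2).$$
The constant $B$ is finite by compactness, and $\Lambda$ is finite in each setting below.

**Lemma 4.3** (One-step error). Under Assumption 4.1, a projected step in any square-integrable direction $h^t$ satisfies
$$D_{t+1}\le(1-\tau\eta_t)D_t+\frac{\eta_t}{\tau}\,\mathbb E\|\mathbb E_th^t-H(x^t)\|^2+\eta_t^2\,\mathbb E\|h^t\|^2.\tag{4.1}$$
If Assumption 4.2 also holds and $h^t$ is given by (3.3), then
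$$D_{t+1}\le(1-\tau\eta_t)D_t+\frac{\delta^2\eta_t}{\tau}\,\mathbb E\Delta_t^2+G\eta_t^2\,(1+\mathbb E\Delta_t^2).\tag{4.2}$$

The proof is in Appendix B.1.

### 4.1 Convergence Rate in the Linear Setting

**Assumption 4.4** (Linear model and isotropy). We have $f_i(x)=A_ix$. For some $l_1,l_2,R>0$ and $u\sim\rho$,
$$\mathbb Euu^\top\succeq l_1I,\qquad \mathbb E\|u\|^2\le l_2,\qquad \mathbb E[\|u\|^2uu^\top]\preceq R\,\mathbb Euu^\top.$$

**Theorem 4.5** (Linear setting). Suppose Assumptions 4.1, 4.2 and 4.4 hold. Let $t_0\ge2l_2R/l_1^2$, $\eta_t=2/(\tau\bar t)$ and $\nu_t=2/(l_1\bar t)$. Then, for all $t\ge1$,
$$\mathbb E\|x^t-x^*\|^2\le\frac{Q}{t+t_0}+\frac{(t_0+1)^2\|x^1-x^*\|^2}{(t+t_0)^2},$$
where
$$Q=\frac{2\delta^2M+4G(1+M/t_0)}{\tau^2},\qquad M=\max\Big\{(t_0+1)\sum_i\|A_i^0-A_i\|_F^2,\ \frac{4nl_2\sigma^2}{l_1^2}\Big\}.$$

The proof is in Appendix A.2. This is Theorem 4.9 of ZFY with a different leading constant.

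Some change in the constant is necessary. Take two agents, $\rho$ uniform on $[-1,1]^2$, $A_i=0$, $\ell_1=x_1^2/2$, $\ell_2=(t_0+1)x_2^2/2$ and $x^1=(0,1)$. Then $\tau=1$, $x^*=0$ and the second iterate is $(0,-1)$, so $D_2=1$. Here $\delta$ and $\zeta$ may be arbitrarily small. As they vanish, the bound (4.4) of ZFY at $t=2$ tends to $(t_0+1)^2/(t_0+2)^2<1$.

### 4.2 Convergence Rate in the RKHS Setting

Let $K$ be a continuous positive semidefinite kernel on a closed subset of Euclidean space, with $K(u,u)\le\kappa^2$ and RKHS $\mathcal H$. Let $\rho$ be a probability measure with full support on that set.

We use Mercer's theorem in the following form (Steinwart and Scovel, 2012). There are $\mu_j>0$ and continuous functions $e_j$, orthonormal in $L^2(\rho)$, such that $(\sqrt{\mu_j}e_j)_j$ is an orthonormal basis of $\mathcal H$ and $K(u,u')=\sum_j\mu_je_j(u)e_j(u')$ everywhere. Integrating the diagonal gives $\mu_j\le\kappa^2$.

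For $g=\sum_jg[j]e_j$ with coefficients $g[j]\in\mathbb R^p$, define
$$\|g\|_\gamma^2=\sum_j\mu_j^{-\gamma}\|g[j]\|^2,\qquad L_Kg=\sum_j\mu_j\,g[j]\,e_j.$$
The power space $(\mathcal H^\gamma)^p$ consists of those $g$ with $\|g\|_\gamma<\infty$. The cases $\gamma=0$ and $\gamma=1$ give the $L^2(\rho)$ norm and the RKHS norm. Since $\mu_j\le\kappa^2$, for $0\le\gamma'\le\gamma\le1$ we have
$$\|g\|_{\gamma'}\le\kappa^{\gamma-\gamma'}\|g\|_\gamma,\qquad \|\phi_u\|_\gamma^2=\sum_j\mu_j^{2-\gamma}e_j(u)^2\le\kappa^{4-2\gamma}.\tag{4.3}$$

The next assumption collects Assumptions 4.13–4.15 of ZFY.

**Assumption 4.6** (Kernel model). The pair $(K,\rho)$ on $\mathcal X$ is as above. For some $\alpha\in(0,1]$ and $\beta>\alpha$:

1. (Source condition.) $f_i\in(\mathcal H^\beta)^p$ for all $i$.
2. (Embedding.) The kernel $K^\alpha=\sum_j\mu_j^\alpha e_j\otimes e_j$ is bounded. Elements of $\mathcal H^\alpha$ are identified with their pointwise convergent series, which form the RKHS of $K^\alpha$.
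3. (Lipschitz kernel.) The feature map $\phi^\alpha:\mathcal X\to\mathcal H^\alpha$ of $K^\alpha$ satisfies $\|\partial_i\phi^\alpha_x\|\le\xi$ for all $i$ and $x$.

Differentiating $g(x)=\langle g,\phi_x^\alpha\rangle_\alpha$ in each output coordinate gives
$$\|\partial_ig(x)\|\le\xi\|g\|_\alpha\qquad\text{for }g\in(\mathcal H^\alpha)^p.\tag{4.4}$$

For $s\in(0,2]$, $a>0$ and $t_0\ge(a\kappa^2+1)^2$, we use the schedule
$$\nu_t=a\,\bar t^{\,-\frac{s+1}{s+2}},\qquad\lambda_t=a^{-1}\,\bar t^{\,-\frac1{s+2}}.\tag{4.5}$$

**Lemma 4.7** (Estimation error). Let $\gamma\in[0,1]$, $s=\beta-\gamma\in(0,2]$ and $f\in(\mathcal H^\beta)^p$. Let $(u^t,y^t)$ be i.i.d., with $u^t\sim\rho$, $\mathbb E[y^t\mid u^t]=f(u^t)$ and $\mathbb E\|y^t-f(u^t)\|^2\le\sigma^2$. Then the iterates (3.2) with schedule (4.5) satisfy
$$\mathbb E\|f^t-f\|_\gamma^2=\mathcal O\big(t^{-s/(s+2)}\big).$$

The proof is in Appendix B.2. It shows that the squared bias is $\mathcal O(\lambda_t^s)$ and the variance is $\mathcal O(\bar t\nu_t^2)$, two quantities that the schedule balances. The lemma contains Lemma 4.18 of ZFY, and it needs neither the embedding nor the Lipschitz condition.

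**Theorem 4.8** (Main theorem: RKHS setting). Suppose Assumptions 4.1, 4.2 and 4.6 hold. Let $\gamma\in[\alpha,1]$ satisfy $0<\beta-\gamma\le2$. Take any $a>0$ and $t_0\ge(a\kappa^2+1)^2$. Run `OPGD` with $\eta_t=1/(\tau\bar t)$ and the schedule (4.5) for $s=\beta-\gamma$. Then
$$\mathbb E\|x^t-x^*\|^2=\mathcal O\Big(t^{-\frac{\beta-\gamma}{\beta-\gamma+2}}\Big).$$
In particular, when $\beta\le\alpha+2$, the choice $\gamma=\alpha$ gives the rate $\mathcal O\big(t^{-\frac{\beta-\alpha}{\beta-\alpha+2}}\big)$.

The proof is in Appendix A.1. The case $\gamma=\alpha$ contains Theorem 4.19 of ZFY, and general $\gamma$ contains their Theorem 4.19′. Values $\beta<1$, for which $f_i$ may lie outside the RKHS, are included.

### 4.3 Convergence Rate in the Bandit Feedback Setting

**Assumption 4.9** (Loss model). The kernel $K'$ is continuous, with $K'(v,v)\le\kappa'^2$ and RKHS $\mathcal B$. The derivatives of its feature map $\varphi$ in $x_i$ and in $z_i$ have norm at most $\xi'$. The law of $v_i^t$ has full support, and $\ell_i$ lies in the power space $\mathcal B^{\beta'}$ formed with this law, for some $\beta'\in(1,3]$.

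**Theorem 4.10** (Bandit feedback). Suppose the hypotheses of Theorem 4.8 hold with $\gamma=\alpha$. Suppose also that Assumption 4.9 holds and $t_0\ge(a\kappa'^2+1)^2$. Choose $\nu_t',\lambda_t'$ by (4.5) with $s=\beta'-1$. Then
$$\mathbb E\|x^t-x^*\|^2=\mathcal O(t^{-r}),\qquad r=\min\Big\{\frac{\beta-\alpha}{\beta-\alpha+2},\ \frac{\beta'-1}{\beta'+1}\Big\}.$$

The proof is in Appendix A.3. This is the rate in Theorem 4.22 of ZFY. Assumption 4.9 makes explicit two conventions on which their argument relies: the reference measure is the law of the inputs, and the derivative bound includes $z_i$.

ZFY state no upper limit on $\beta'$, but they deduce their result from a lemma that requires $\beta'\le2$. We cover $\beta'\le3$ and do not claim the displayed rate beyond that, where the underlying estimation bound is false (Remark B.1). For smoother losses one can use $\beta'=3$.

## 5 Conclusion and Discussion

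The rate of kernel `OPGD` follows from three one-step recursions, for the bias of the estimator, its variance, and the distance to the equilibrium. The random update operator never has to contract. Its fluctuation enters the variance at order $\nu_t^2=o(1/t)$, while its mean contracts at order $1/t$. The embedding property is needed only to turn a bound in a power norm into a bound on derivatives.

## A Proofs of Main Theorems

### A.1 Proof of Theorem 4.8

Put $r=s/(s+2)\le1/2$. By (4.4), $\Lambda$ is finite. By (4.4), (4.3) and Lemma 4.7,
$$\mathbb E\Delta_t^2\le\xi^2\kappa^{2(\gamma-\alpha)}\sum_i\mathbb E\|f_i^t-f_i\|_\gamma^2=\mathcal O(t^{-r}).\tag{A.1}$$
Since $\tau\eta_t=1/\bar t$, inequality (4.2) becomes
$$D_{t+1}\le(1-1/\bar t)D_t+\mathcal O(t^{-1-r}).$$
Lemma C.1, applied to $X_t=D_{t+1}$, gives $D_t=\mathcal O(t^{-r})$. ∎

### A.2 Proof of Theorem 4.5

Write $u=u_i^t$ and $\epsilon=y_i^t-A_iu$. Then (3.1) reads
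$$A_i^t-A_i=(A_i^{t-1}-A_i)(I-\nu_tuu^\top)+\nu_t\,\epsilon u^\top.$$
The condition on $t_0$ gives $\nu_tRl_2\le l_1$, so
$$0\preceq\mathbb E(I-\nu_tuu^\top)^2\preceq(1-2\nu_tl_1+\nu_t^2Rl_2)I\preceq(1-2/\bar t)I.$$
In particular $1-2/\bar t\ge0$. The noise is centered and independent of $u$ and of the past. Hence $S_t=\sum_i\mathbb E\|A_i^t-A_i\|_F^2$ satisfies
$$S_t\le(1-2/\bar t)S_{t-1}+M/\bar t^2,\qquad S_0\le M/(t_0+1).$$

We use the elementary inequalities
$$\Big(1-\frac2{\bar t}\Big)\frac1{\bar t}+\frac1{\bar t^2}\le\frac1{\bar t+1},\qquad\Big(1-\frac2{\bar t}\Big)\frac1{\bar t^2}\le\frac1{(\bar t+1)^2}.\tag{A.2}$$
By induction, the first gives $\mathbb E\Delta_t^2\le S_t\le M/(\bar t+1)$. Then (4.2) yields $D_{t+1}\le(1-2/\bar t)D_t+Q/\bar t^2$. The claimed bound holds at $t=1$, and (A.2) carries it from $t$ to $t+1$. ∎

### A.3 Proof of Theorem 4.10

Lemma 4.7, applied to $K'$ with $\gamma=1$ and $\sigma=0$, gives
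$$\mathbb E\|\ell_i^t-\ell_i\|_{\mathcal B}^2=\mathcal O\big(t^{-(\beta'-1)/(\beta'+1)}\big).\tag{A.3}$$

The direction $h^t$ contains a product of two dependent estimates, so we also bound $\ell_i^t$ pathwise. Because the labels are noiseless,
$$\ell_i^t-\ell_i=\big[(1-1/\bar t)I-\nu_t'\,\varphi_{v_i^t}\otimes\varphi_{v_i^t}\big](\ell_i^{t-1}-\ell_i)-\ell_i/\bar t.$$
By (B.1) for $K'$, the bracket is self-adjoint on $\mathcal B$ with spectrum in $[0,1-1/\bar t]$. Induction from $\ell_i^0=0$ gives $\|\ell_i^t-\ell_i\|_{\mathcal B}\le\|\ell_i\|_{\mathcal B}$, and hence $\|\ell_i^t\|_{\mathcal B}\le2\|\ell_i\|_{\mathcal B}$.

Let $\widehat h_i^t$ be the integrand of (2.2) at $(x^t,z_i^t)$. Then $\mathbb E_t\widehat h^t=H(x^t)$ and $\|\widehat h_i^t\|\le\xi'(1+\Lambda)\|\ell_i\|_{\mathcal B}$. With all derivatives evaluated at this point,
$$h_i^t-\widehat h_i^t=\nabla_i(\ell_i^t-\ell_i)+(\partial_if_i)^\top\nabla_{z_i}(\ell_i^t-\ell_i)+\big(\partial_i(f_i^t-f_i)\big)^\top\nabla_{z_i}\ell_i^t.$$
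It follows that
$$\|h_i^t-\widehat h_i^t\|\le\xi'(1+\Lambda)\|\ell_i^t-\ell_i\|_{\mathcal B}+2\xi'\|\ell_i\|_{\mathcal B}\,\Delta_t.$$
By (A.1) and (A.3), $\mathbb E\|h^t-\widehat h^t\|^2=\mathcal O(t^{-r})$, with $r$ as in the theorem. Thus $\mathbb E\|h^t\|^2=\mathcal O(1)$, and Jensen's inequality gives $\mathbb E\|\mathbb E_th^t-H(x^t)\|^2=\mathcal O(t^{-r})$. Now apply (4.1) and Lemma C.1. ∎

## B Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 4.3

The projection onto $\mathcal X$ is nonexpansive and fixes $x^*$. With $b_t=\mathbb E_th^t-H(x^t)$, this gives
$$\mathbb E_t\|x^{t+1}-x^*\|^2\le\|x^t-x^*\|^2-2\eta_t\langle H(x^t)+b_t,\,x^t-x^*\rangle+\eta_t^2\,\mathbb E_t\|h^t\|^2.$$
Assumption 4.1 and (2.1) give $\langle H(x^t),x^t-x^*\rangle\ge\tau\|x^t-x^*\|^2$. Also, $-2\langle b_t,x^t-x^*\rangle\le\tau\|x^t-x^*\|^2+\|b_t\|^2/\tau$. Taking expectations proves (4.1).

For the direction (3.3), formula (2.2) shows that the $i$-th block of $b_t$ is
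$$\partial_i(f_i^t-f_i)(x^t)^\top\,\mathbb E_t\nabla_{z_i}\ell_i(x^t,z_i^t).$$
So $\|b_t\|\le\delta\Delta_t$, by Assumption 4.2 and Jensen's inequality.

Next, $h_i^t$ is the image of $\nabla_{i,z_i}\ell_i(x^t,z_i^t)$ under the matrix $[\,I\ \ \partial_if_i^t(x^t)^\top]$. This matrix is fixed under $\mathbb E_t$ and has squared norm at most $1+(\Lambda+\Delta_t)^2$. Adding the squared mean and the variance of $h^t$, we get
$$\mathbb E_t\|h^t\|^2\le(B+\delta\Delta_t)^2+n\zeta^2\big(1+(\Lambda+\Delta_t)^2\big)\le G(1+\Delta_t^2).$$
Substituting both bounds into (4.1) proves (4.2). ∎

### B.2 Proof of Lemma 4.7

Put $r=s/(s+2)$. The schedule satisfies $\nu_t\lambda_t=1/\bar t$, $\lambda_t^s=a^{-s}\bar t^{-r}$ and $\nu_t^2=a^2\bar t^{-1-r}$. The condition on $t_0$ gives
$$\nu_t\kappa^2+1/\bar t\le(a\kappa^2+1)/\sqrt{\bar t}\le1.\tag{B.1}$$
Therefore $T_t=(1-1/\bar t)I-\nu_tL_K$ multiplies each coefficient by a number in $[0,1-1/\bar t]$. In particular, $\|T_tg\|_\gamma\le(1-1/\bar t)\|g\|_\gamma$.

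Write the update as
$$f^t=(1-1/\bar t)f^{t-1}+\nu_tw_t,\qquad w_t=\big(y^t-f^{t-1}(u^t)\big)\phi_{u^t}.$$
The new sample is independent of $f^{t-1}$, so (4.3) gives
$$\mathbb E\|w_t\|_\gamma^2\le\kappa^{4-2\gamma}\big(\sigma^2+\mathbb E\|f^{t-1}-f\|_0^2\big)\le\kappa^{4-2\gamma}\sigma^2+\kappa^4\,\mathbb E\|f^{t-1}-f\|_\gamma^2.\tag{B.2}$$
By induction, all these second moments are finite.

The $j$-th coefficient of $w_t$ is $\mu_je_j(u^t)\big(y^t-f^{t-1}(u^t)\big)$. Hence the conditional mean of $w_t$ given the first $t-1$ samples is $\bar w_t=L_K(f-f^{t-1})$, and
$$f^t-f=T_t(f^{t-1}-f)-f/\bar t+\nu_t(w_t-\bar w_t).\tag{B.3}$$

**Bias.** Fix $j$ and write $\mu=\mu_j$. Taking expectations in (B.3) shows that $(f-\mathbb Ef^t)[j]=q_t\,f[j]$, where
$$q_0=1,\qquad q_t=(1-1/\bar t-\nu_t\mu)\,q_{t-1}+1/\bar t.$$
By (B.1), $0\le q_t\le1$.

We claim that $\mu q_t\le c\lambda_t$, where $c=\max\{1,\kappa^2/\lambda_0\}$. This holds at $t=0$. If it holds at $t-1$, then, since $1/\bar t=\nu_t\lambda_t$,
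$$\mu q_t\le(1-1/\bar t-\nu_t\mu)\,c\lambda_{t-1}+\nu_t\mu\,\lambda_t\le(1-1/\bar t)\,c\lambda_{t-1}\le c\lambda_t.\tag{B.4}$$
The second inequality holds because $\lambda_t$ decreases and $c\ge1$. The third holds because $\bar t\lambda_t$ increases.

Since $s\le2$ and $q_t\le1$, we obtain $\mu^sq_t^2\le(\mu q_t)^s\le(c\lambda_t)^s$. Multiplying by $\mu_j^{-\beta}\|f[j]\|^2$ and summing over $j$ gives
$$\|f-\mathbb Ef^t\|_\gamma^2\le(c\lambda_t)^s\|f\|_\beta^2=\mathcal O(t^{-r}).\tag{B.5}$$

**Variance.** Let $V_t=\mathbb E\|f^t-\mathbb Ef^t\|_\gamma^2$, so that
$$\mathbb E\|f^t-f\|_\gamma^2=\|f-\mathbb Ef^t\|_\gamma^2+V_t.$$
Subtracting from (B.3) its expectation gives
$$f^t-\mathbb Ef^t=T_t(f^{t-1}-\mathbb Ef^{t-1})+\nu_t(w_t-\bar w_t).$$
The last term has conditional mean zero, so the two terms on the right are orthogonal in mean square. By (B.2) and (B.5), there is a constant $C$ such that
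$$V_t\le(1-1/\bar t)^2V_{t-1}+\nu_t^2\,\mathbb E\|w_t\|_\gamma^2\le(1-1/\bar t)^2V_{t-1}+C\,\bar t^{-1-r}(1+V_{t-1}).\tag{B.6}$$
Because $r>0$, we have $(1-1/\bar t)^2+C\bar t^{-1-r}\le1-1/\bar t$ for all large $t$. For such $t$,
$$V_t\le(1-1/\bar t)V_{t-1}+C\,\bar t^{-1-r}.$$
Lemma C.1 gives $V_t=\mathcal O(t^{-r})$. Together with (B.5), this proves the lemma. ∎

**Remark B.1** (The restriction $s\le2$ is necessary). For every $s>0$, the number $q_t$ is a convex combination of $q_{t-1}$ and $\lambda_t/(\mu+\lambda_t)$. The latter decreases in $t$, so $q_t\ge\lambda_t/(\mu+\lambda_t)$ by induction. For $f\ne0$, the squared bias is therefore at least of order $t^{-2/(s+2)}$. This is not $\mathcal O(t^{-s/(s+2)})$ when $s>2$.

## C Technical Lemma

The following is an elementary case of a lemma of Chung (1954).

**Lemma C.1.** Let $0<r<1$. Suppose that nonnegative real numbers $X_t$ satisfy $X_t\le(1-1/\bar t)X_{t-1}+C\bar t^{-1-r}$ for all $t>N$. Then $X_t=\mathcal O(t^{-r})$.

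*Proof.* Multiplying by $\bar t$ gives $\bar tX_t-(\bar t-1)X_{t-1}\le C\bar t^{-r}$. The left side telescopes, so
$$\bar tX_t\le(N+t_0)X_N+C\sum_{k=N+1}^t(k+t_0)^{-r}=\mathcal O(t^{1-r}).\qquad∎$$
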